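# Change-point estimation from indirect observations: the number of spectral windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the location of a jump of fixed, known amplitude from indirect observations in white noise of level $\varepsilon$, with ill-posedness index $\beta$ and a Sobolev nuisance. We find the best quadratic risk of estimators that read $m$ octave windows of Fourier coefficients, possibly chosen sequentially. For $1/2<\beta<3/2$ it exceeds the minimax rate $\varepsilon^{2/(2\beta-1)}$ by a power of the $m$-fold iterated logarithm. Hence the logarithmic factor in the one-window bound of Goldenshluger, Juditsky, Tsybakov and Zeevi cannot be improved, and $\log^*(1/\varepsilon)+O(1)$ windows are necessary and sufficient to remove it. For $\beta=3/2$ the minimax rate requires of the order of $\ln(1/\varepsilon)$ windows. When the noise sequence is asymptotic to a power, we obtain exact constants for each fixed $m$ if $\beta<3/2$, and for all $m$, including unrestricted estimators, if $\beta=3/2$.

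**Résumé**

Nous déterminons la précision avec laquelle $m$ octaves de coefficients de Fourier permettent de localiser un saut d'amplitude fixée et connue. La vitesse minimax exige $\log^*(1/\varepsilon)+O(1)$ octaves si $1/2<\beta<3/2$, et un nombre d'octaves de l'ordre de $\ln(1/\varepsilon)$ si $\beta=3/2$.

## 1 Introduction

Three questions lead to the results of this paper. They are easiest to state in the model

$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],\tag{1}$$

where $f$ is periodic and its fractional derivative $f^{(\alpha)}$ is smooth except for one jump at $\theta$. Goldenshluger, Juditsky, Tsybakov and Zeevi (2008a), cited below as GJTZ, estimate $\theta$ from the empirical Fourier coefficients in one *spectral window* $\{N+1,\dots,2N\}$. They prove that this is rate optimal for $\alpha>1/2$. For $\alpha\le1/2$ their upper and lower bounds do not match.

**Problem 1.** [*The logarithmic factor.*] For $\alpha<1/2$ the upper bound of GJTZ exceeds their lower bound by a power of $\ln\varepsilon^{-1}$. They expect the minimax rate to have no logarithm, and they leave open whether their estimator can be modified to attain it. Can better processing of the window remove the logarithm?

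**Problem 2.** [*Several scales.*] A natural modification is to locate the singularity at a coarse scale and then refine the answer at finer ones. What is the best accuracy with $m$ scales, and how many scales does the minimax rate require?

**Problem 3.** [*The square-root cusp.*] For $\alpha=1/2$ the bounds of GJTZ are $\varepsilon$ and $\varepsilon(\ln\varepsilon^{-1})^{-1/2}$. Which is right, and does the smoothness of the rest of $f$ matter?

For a directly observed jump, Korostelev (1987) obtained the rate $\varepsilon^2$ with no logarithm. Rates without logarithms are also known for singularities of signals of known shape (Ibragimov and Has'minskii (1981), Chernoyarov, Dachian and Kutoyants (2018)). Indirect observations with a nonparametric nuisance were studied by Neumann (1997) and by Goldenshluger, Tsybakov and Zeevi (2006). The estimator of the latter paper also uses one octave, and its risk bound has the same logarithm, which the authors conjecture to be removable. GJTZ mention, without proof, that an iterated logarithm is attainable. Adaptation is treated in Goldenshluger, Juditsky, Tsybakov and Zeevi (2008b). Wavelet and two-stage procedures appear in Wang (1995), Raimondo (1998) and Gijbels, Hall and Kneip (1999). We know of no earlier lower bound for change-point estimation in terms of the number of scales used.

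Trade-offs between a number of rounds and an iterated logarithm occur in other fields, for example in the phase estimation algorithm of Svore, Hastings and Freedman (2014) and in bandit problems (Agarwal, Agarwal, Assadi and Khanna (2017)). Our exact constants are connected with the threshold effect for orthogonal signals; see Wozencraft and Jacobs (1965) and Merhav (2011).

We answer the three questions in the sequence model of GJTZ, in which (1) corresponds to $\beta=\alpha+1$. For a fixed amplitude the picture is as follows; the last row is due to GJTZ.

| Zone | Minimax rate | Windows needed to attain it |
|---|---|---|
| $1/2<\beta<3/2$ | $\varepsilon^{2/(2\beta-1)}$ | $\log^*\varepsilon^{-1}+O(1)$ |
| $\beta=3/2$ | $\varepsilon(\ln\varepsilon^{-1})^{-1/2}$ | of order $\ln\varepsilon^{-1}$ |
| $\beta>3/2$ | $\varepsilon^{(2s+3)/(2\beta+2s)}$ | one |

Here $s$ is the smoothness of the nuisance, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value at most $1$.

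Section 2 describes the model and the estimators under comparison. Section 3 states the results and applies them to (1). The proofs occupy Section 4 and use two lemmas from the Appendix.

## 2 Sequence space problem formulation

We observe

$$y_k=ae^{2\pi ik\theta}+g_k+\varepsilon\sigma_k\xi_k,\qquad k\ge1,\tag{2}$$

where the real and imaginary parts of the $\xi_k$ are independent $\mathcal N(0,1)$ variables. The nuisance $g$ belongs to

$$G_s(L)=\Big\{g:\ \sum_{k\ge1}|g_k|^2k^{2s}\le L^2\Big\},\qquad s>-1/2,\quad L>0 .$$

Since the model is periodic, $\theta$ lies on the circle $\mathbf R/\mathbf Z$, and $|t|$ denotes the distance from $t$ to the nearest integer when $t$ is a point of the circle. The numbers $\sigma_k>0$ are known and satisfy one of two conditions.

**Assumption (A).** $\underline\sigma k^\beta\le\sigma_k\le\bar\sigma k^\beta$ for all $k$, where $\beta>1/2$ and $0<\underline\sigma\le\bar\sigma$.

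**Assumption (B).** $\sigma_k/k^\beta\to\sigma\in(0,\infty)$, where $\beta>1/2$.

Assumption (A) is that of GJTZ. The stronger Assumption (B) is used only for explicit constants. The quantities $a\ne0$, $s$, $L$ and $(\sigma_k)$ are fixed, estimators may depend on them, and $\varepsilon\to0$.

A *window* is a set $\Gamma_N=\{N+1,\dots,2N\}$, $N\ge1$. An *$m$-window estimator* has a random seed $\omega$, independent of the data, and requests $m$ windows in turn. Each request is a measurable function of $\omega$ and of the $y_k$ in the windows already requested. The estimate is any measurable function of $\omega$ and $(y_k)_{k\in\Lambda}$, where $\Lambda$ is the union of the $m$ windows. Windows may come in any order, overlap or coincide.

## 3 Main results

### 3.1 Preliminaries

**Complexity measures.** Let

$$R[\hat\theta]=\sup_{\theta,\ g\in G_s(L)}\big(E_{\theta,g}|\hat\theta-\theta|^2\big)^{1/2}.$$

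Write $R_m$ for the infimum of $R[\hat\theta]$ over $m$-window estimators, and $R^*=R_\infty$ for the infimum over all (possibly randomized) estimators. Let $R^\circ$ be the unrestricted minimax risk when it is known that $g=0$. Then $R^\circ\le R^*\le R_{m+1}\le R_m$. Put

$$\gamma=2\beta-1,\qquad \kappa=\frac{3-2\beta}{2\beta-1},\qquad \psi=\Big(\frac{\varepsilon}{|a|}\Big)^{2/\gamma},$$

and define the iterated logarithms

$$\lambda_0=1/\psi,\qquad \lambda_j=\max\{1,\ln\lambda_{j-1}\},\qquad m_\varepsilon=\min\{j:\lambda_j=1\}.$$

Thus $m_\varepsilon=\log^*\psi^{-1}=\log^*\varepsilon^{-1}+O(1)$.

**Contrast functions.** For a finite set $\Lambda$ let $\hat\theta_\Lambda$ be a maximizer of $|\widehat M_\Lambda(t)|$, where

$$\widehat M_\Lambda(t)=\Re\sum_{k\in\Lambda}\sigma_k^{-2}y_ke^{-2\pi ikt}.$$

This is a weighted form of the statistic that GJTZ propose for the sign of the jump.

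### 3.2 The zone $1/2<\beta<3/2$

**Theorem 1.** *Let Assumption (A) hold with $1/2<\beta<3/2$. There are $c,\varepsilon_0>0$ such that for all $\varepsilon<\varepsilon_0$ and all $m\ge1$*

$$R_m\ge c\,\psi\,\lambda_m^{\kappa/2},\qquad R^\circ\ge c\,\psi .$$

*For any fixed $b\in(0,1/2]$ this remains true, with $c,\varepsilon_0$ depending on $b$, if all $y_k$ with $k\le\psi^{-1+b}$ are supplied free of charge before the first request.*

The bound is attained by windows fixed in advance. Set

$$N_j=\big\lfloor\psi^{-1}(H\lambda_j)^{-1/\gamma}\big\rfloor,\qquad \Lambda_m=\Gamma_{N_1}\cup\dots\cup\Gamma_{N_m}.\tag{3}$$

**Theorem 2.** *Let Assumption (A) hold with $1/2<\beta<3/2$, and let $H=H(\beta,\underline\sigma,\bar\sigma)$ be large enough. There are $C,\varepsilon_0>0$ such that for all $\varepsilon<\varepsilon_0$ and all $m\ge1$*

$$R[\hat\theta_{\Lambda_m}]\le C\,\psi\,\lambda_m^{\kappa/2}.$$

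For fixed $m$ the two bounds can be made to coincide. Let

$$M_i=\int_1^2x^{i-2\beta}dx,\qquad \mathcal C^2=\frac{\sigma^{4/\gamma}}{4\pi^2M_2M_0^{\kappa}} .$$

**Theorem 3.** *Let Assumption (B) hold with $1/2<\beta<3/2$. Then*

$$R_1\sim\mathcal C\,\psi\,(12\lambda_1)^{\kappa/2},\qquad R_m\sim\mathcal C\,\psi\,(6\kappa\lambda_m)^{\kappa/2}\quad\text{for each fixed } m\ge2 .$$

*These risks are attained with nonrandom windows.*

**Theorem 4.** *Let Assumption (A) hold with $1/2<\beta<3/2$. If $m-m_\varepsilon\to+\infty$, then $R_m\sim R^*\sim R^\circ$.*

**Remarks:**

1. Theorems 1 and 2 give $R^*\asymp\psi$, as GJTZ expected. They also show that $R_m/R^*$ is bounded if and only if $m\ge m_\varepsilon-O(1)$. The ratio tends to infinity when $m-m_\varepsilon\to-\infty$, and by Theorem 4 it tends to one when $m-m_\varepsilon\to+\infty$.

2. The estimator in Theorem 4 of GJTZ reads a pilot window at frequencies $O(\varepsilon^{-1/(\beta+s)})$, and then one window chosen from the pilot data. The pilot frequencies are below $\psi^{-1+b}$ for small $b$, so Theorem 1 applies with $m=1$. Their upper bound is of order $\psi\lambda_1^{\kappa/2}$. Its logarithmic exponent is therefore exact, and no other contrast or rule for choosing the window improves it.

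3. Sequential choice of the windows does not improve even the constant in Theorem 3.

4. The amplitude enters $\hat\theta_{\Lambda_m}$ only through (3). If only a bound $|a|\ge a_0$ is known, use $a_0$ in (3). Theorem 2 then holds with $a_0$ in place of $|a|$, since the bound in Proposition 1(i) below decreases as $|a|$ grows.

### 3.3 The boundary $\beta=3/2$

**Theorem 5.** *Let Assumption (B) hold with $\beta=3/2$. For any $m=m(\varepsilon)\in\{1,2,\dots,\infty\}$,*

$$R_m\sim\frac{\sigma\varepsilon}{2\pi|a|}\Big[\min\Big\{m\ln2,\ \frac{2s+1}{2s+3}\ln\varepsilon^{-1}\Big\}\Big]^{-1/2}.$$

An estimator can add independent noise to its data, so $R_m$ is monotone in $(\sigma_k)$. Hence under Assumption (A) the same formula holds up to constant factors. In particular, $R_m/R^*$ is bounded if and only if $m/\ln\varepsilon^{-1}$ is bounded away from zero.

### 3.4 Application to derivative change-point estimation

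In model (1), let $f^{(\alpha)}$ be a saw-tooth function with jump $a$ plus a function in a Sobolev ball of smoothness $r>1/2$. The reduction in Section 2 of GJTZ gives (2) with $s=r-1$. For a real Wiener process and our normalization of $\xi_k$, we have $\sigma_k=(2\pi k)^{\alpha+1}/\sqrt2$.

For a directly observed jump ($\alpha=0$), Theorem 3 gives

$$R_1^2\sim48\pi^2\frac{\varepsilon^4}{a^4}\ln\frac1\varepsilon,\qquad R_2^2\sim12\pi^2\frac{\varepsilon^4}{a^4}\ln\ln\frac1\varepsilon,\qquad R_3^2\sim12\pi^2\frac{\varepsilon^4}{a^4}\ln\ln\ln\frac1\varepsilon .$$

For the cusp of order $\alpha=1/2$, Theorem 5 gives

$$(R^*)^2\sim\frac{2r+1}{2r-1}\cdot\frac{\pi\varepsilon^2}{a^2\ln\varepsilon^{-1}} .$$

Thus the smoothness of the nuisance affects neither the rate nor the constant for $\alpha<1/2$, affects only the constant for $\alpha=1/2$, and affects the rate for $\alpha>1/2$.

The lower bound is not peculiar to the trigonometric basis.

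**Corollary 1.** *In (1), let $f=aS(\cdot-\theta)$, where $S$ is known and has Fourier coefficients $O(|k|^{-\beta})$, $1/2<\beta<3/2$. Fix a periodized orthonormal basis generated by a compactly supported $C^1$ wavelet. For all small $\varepsilon$ and all $m$, every estimator that uses only the empirical coefficients of $m$ resolution levels, even chosen sequentially, has maximal risk at least $c\,\psi\lambda_m^{\kappa/2}$.*

The corollary concerns orthonormal coefficients. It says nothing about the continuous transform with a kernel that is not band-limited, where one bandwidth can involve all frequencies.

## 4 Proofs of main results

Constants $c,C$ may depend on the fixed parameters, but not on $\varepsilon$, $\theta$ or $g$. Outside Section 4.4 they do not depend on $m$ either. We always take $\varepsilon$ small enough.

### 4.1 Preliminary results

By symmetry assume $a>0$. Put

$$x_k=\frac{y_k}{\varepsilon\sigma_k},\qquad w_k=\psi^{-\gamma}\sigma_k^{-2},\qquad \mu_k(t)=\sqrt{w_k}\,e^{2\pi ikt}.$$

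When $g=0$ we have $x=\mu(\theta)+\xi$. Write $\langle u,v\rangle_\Lambda=\Re\sum_{k\in\Lambda}u_k\bar v_k$. The *energy* and the *information* of $\Lambda$ are

$$\mathcal E(\Lambda)=\|\mu(t)\|_\Lambda^2=\sum_{k\in\Lambda}w_k,\qquad I(\Lambda)=\|\mu'(t)\|_\Lambda^2=4\pi^2\sum_{k\in\Lambda}k^2w_k .$$

Under (A), for all $K>0$,

$$\mathcal E(k>K)\le C(\psi K)^{-\gamma},\qquad I(k\le K)\le C\psi^{-2}(\psi K)^{2-\gamma},\tag{4}$$

where the second bound requires $\gamma<2$. For one window, $\mathcal E_N=\mathcal E(\Gamma_N)\asymp(\psi N)^{-\gamma}$ and $I_N=I(\Gamma_N)\asymp N^2\mathcal E_N$. Under (B), as $N\to\infty$,

$$\mathcal E_N\sim\frac{M_0}{\sigma^2}(\psi N)^{-\gamma},\qquad I_N\sim\frac{4\pi^2M_2}{\sigma^2\psi^2}(\psi N)^{2-\gamma},\qquad\text{so that}\quad I_N^{-1}\sim\mathcal C^2\psi^2\mathcal E_N^{\kappa}.\tag{5}$$

We often use the fact that shifting a standard Gaussian sequence by a vector of norm $\delta$ changes its law by at most $\delta$ in total variation.

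The first two propositions serve the upper bounds. Let

$$D_\Lambda(t)=\min_\pm\|\mu(t)\pm\mu(0)\|_\Lambda .$$

The function $D_\Lambda^2$ is increasing in $\Lambda$ and superadditive over disjoint sets.

**Proposition 1.** *Let $g=0$, let $\Lambda$ be finite and nonrandom, and write $I=I(\Lambda)$.*

(i) *If $D_\Lambda\ge d>0$ on an arc $\mathcal I$, then $P_{\theta,0}\{\hat\theta_\Lambda-\theta\in\mathcal I\}\le2\big(1+|\mathcal I|\sqrt I/d\big)e^{-d^2/8}$.*

(ii) *If $t_0\max\Lambda\to0$, then $E_{\theta,0}|\hat\theta_\Lambda-\theta|^2\mathbf 1\{|\hat\theta_\Lambda-\theta|\le t_0\}\le(1+o(1))/I$.*

**Proof:** By rotation invariance of the noise, take $\theta=0$. The estimator maximizes $|X|$, where $X(t)=\langle x,\mu(t)\rangle_\Lambda$.

(i) Put $e_\pm(t)=\pm\mu(t)-\mu(0)$. Then

$$\pm X(t)-X(0)=\langle\xi,e_\pm(t)\rangle_\Lambda-\tfrac12\|e_\pm(t)\|_\Lambda^2 .$$

If $\hat\theta_\Lambda\in\mathcal I$, one of the two processes $\langle\xi,e_\pm\rangle_\Lambda/\|e_\pm\|_\Lambda$ therefore reaches $d/2$ on $\mathcal I$. The unit vectors $e_\pm/\|e_\pm\|_\Lambda$ move at speed at most $\sqrt I/d$, so Lemma 1 applies.

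(ii) We have $X'(\hat\theta_\Lambda)=0$. Uniformly in $|t|\le t_0$,

$$\langle\mu(0),\mu'(t)\rangle_\Lambda=-\sum_{k\in\Lambda}2\pi kw_k\sin2\pi kt=-It(1+o(1)).$$

Hence, on $\{|\hat\theta_\Lambda|\le t_0\}$,

$$(1-o(1))I|\hat\theta_\Lambda|\le|\langle\xi,\mu'(0)\rangle_\Lambda|+\int_{-t_0}^{t_0}|\langle\xi,\mu''(t)\rangle_\Lambda|\,dt .$$

The right side has $L_2$ norm at most $\sqrt I\,(1+4\pi t_0\max\Lambda)$. ∎

**Proposition 2.** *Let $\Lambda\subset(N,\infty)$ be nonrandom, put $\rho=L(\underline\sigma\varepsilon)^{-1}N^{-\beta-s}$, and assume $\rho\lambda_1\to0$. Then, uniformly in $\theta$, $g\in G_s(L)$ and functions $F=F(\omega,x_\Lambda)$ with values in $[0,1]$,*

$$E_{\theta,g}F\le(1+o(1))\max\{E_{\theta,0}F,\ \psi^3\}.$$

**Proof:** The nuisance shifts $x_\Lambda$ by a vector of norm at most $\rho$. The likelihood ratio of this shift has $L_{1+1/\rho}$ norm at most $e^{\rho/2}$. Hölder's inequality gives $E_{\theta,g}F\le e^{\rho/2}(E_{\theta,0}F)^{1-\rho}$, and $\psi^{-3\rho}\to1$. ∎

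If $N\ge c\psi^{-1}\lambda_1^{-1/\gamma}$, then $\rho\le C\psi^{s+1/2}\lambda_1^{C}$ and the proposition applies. This covers every set $\Lambda$ used for the upper bounds in Theorems 2–4. **It therefore suffices to prove those upper bounds for $g=0$.**

The next two propositions serve the lower bounds. From now on, $P$ and $E$ without subscripts refer to $g=0$ and $\theta$ uniform on the circle.

**Proposition 3.** *Let $J,T>0$ and $T/\sqrt J\le1/4$. Any $m$-window estimator satisfies*

$$J\,E|\hat\theta-\theta|^2\ge(1+\pi^2/T^2)^{-1}-4T^2P\{I(\Lambda)>J\}.$$

*The same holds if a fixed finite set of coefficients is read first and included in $\Lambda$.*

**Proof:** Let $h=T/\sqrt J$. Write $\theta=U+V$, where $U$ is uniform and $V$ is independent of $U$ with density $h^{-1}\cos^2(\pi v/2h)$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2$.

Stop the procedure just before any request that would bring the information above $J$, and let $\Lambda'$ be the set read. Given $U$, the likelihood of the stopped observations is smooth in $V$, with score $\langle\xi,\mu'(\theta)\rangle_{\Lambda'}$. The score is a finite sum of martingale differences, one for the new coefficients of each request. So it has mean zero and variance at most $J$.

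There is a 1-Lipschitz map of the circle onto $[-h,h]$ that fixes this interval. Let $\hat V$ be the image of $\hat\theta-U$ under it, and let $\hat V=0$ if the procedure was stopped. Then

$$(\hat V-V)^2\le|\hat\theta-\theta|^2+4h^2\mathbf 1\{I(\Lambda)>J\}.$$

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the mean information of the data and the information of the prior. Applied given $U$, it yields $E(\hat V-V)^2\ge(J+\pi^2/h^2)^{-1}$. ∎

We now single out bands of frequencies that a good estimator must visit. Let $\gamma<2$, fix $b\in(0,1/2]$, and put $\tau=b(2-\gamma)/4$. Define

$$K_j=\psi^{-1}\lambda_{j-1}^{-b},\qquad K_j'=C_0\psi^{-1}\lambda_j^{-1/\gamma},\qquad B_j=(K_j,K_j'],\qquad h_j=\psi\lambda_{j-1}^{\tau}.$$

We use these only for $j\ge1$ with $\lambda_j\ge\lambda_*$, where $\lambda_*$ is a large constant; in that case $\lambda_{j-1}=e^{\lambda_j}$. By (4), we can choose $C_0$ so that

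$$h_j^2\,I(k\le K_j)\le C\lambda_{j-1}^{-2\tau},\qquad \exp\mathcal E(k>K_j')\le\lambda_{j-1}^{\tau/4}.\tag{6}$$

Since $1/\gamma>b$, for large $\lambda_*$ we have $K_j<K_j'$ and $K_{j+1}\ge4K_j'$. Thus **no window meets two bands.**

Write $x^{(j)}=(x_k)_{k\notin B_j}$. Let $Q_u$ be the law under which $\theta$ is uniform and

$$x=\tfrac12\big[\mu(\theta-u/2)+\mu(\theta+u/2)\big]+\xi .$$

In particular $Q_0=P$.

**Proposition 4.** (i) *Any function $\check\theta$ of $(\omega,x^{(j)})$ satisfies*

$$P\{|\check\theta-\theta|\le\psi\lambda_{j-1}^{\tau/2}\}\le C\lambda_{j-1}^{-\tau/8}.$$

(ii) *The total variation distance between the laws of $x^{(j)}$ under $Q_u$ and under $P$ tends to zero as $\lambda_j\to\infty$, uniformly in $|u|\le h_j$.*

**Proof:** Write $\theta=U+V$, with $U$ uniform on the circle and $V$ independent and uniform on $[0,h_j]$. Let $Q_u'$ be obtained from $Q_u$ by replacing the mean of $x_k$ by $\mu_k(U)$ for $k\le K_j$. By (6), the joint laws of $(U,V,x^{(j)})$ under $Q_u$ and $Q'_u$ are within $C\lambda_{j-1}^{-\tau}$. Let $\Pi$ be the law obtained if, in addition, the means are set to zero for $k>K_j'$. It does not depend on $u$.

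(i) Under $\Pi$, the variable $V$ is independent of $(U,\omega,x^{(j)})$. So the event in (i) has $\Pi$-probability at most $2\lambda_{j-1}^{-\tau/2}$. By (6), $dQ_0'/d\Pi$ has second moment at most $\lambda_{j-1}^{\tau/4}$. The Cauchy–Schwarz inequality gives (i).

(ii) Integrate out $V$. The $\chi^2$ divergence between the laws of $(U,x^{(j)})$ under $Q_u'$ and $\Pi$ equals $Ee^{\phi(V-V')}-1$, where $V'$ is an independent copy of $V$ and

$$\phi(t)=\sum_{k>K_j'}w_k\cos^2(\pi ku)\cos2\pi kt .$$

By (6), $e^\phi-1\le\lambda_{j-1}^{\tau/4}|\phi|$. The density of $V-V'$ is at most $1/h_j$, so Parseval's identity gives

$$E\phi^2(V-V')\le h_j^{-1}\sum_{k>K'_j}w_k^2\le C\lambda_{j-1}^{-\tau}\lambda_j^{2+1/\gamma}.$$

The divergence thus tends to zero. Both laws in (ii) are therefore close to the law of $x^{(j)}$ under $\Pi$. ∎

### 4.2 Proof of Theorem 1

By (4),

$$\|\mu(\psi)-\mu(0)\|^2\le\psi^2I(k\le1/\psi)+4\mathcal E(k>1/\psi)\le C .$$

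The two-point bound gives $R^\circ\ge c\psi$. This also settles the case $\lambda_m<\lambda_*$, so assume $\lambda_m\ge\lambda_*$.

Let $\mathcal R$ be the event that $\Lambda$ meets each of $B_1,\dots,B_m$. The free coefficients have $k\le K_1$ and lie in no band. On the event that $\Lambda$ misses $B_j$, the estimate coincides with a function of $(\omega,x^{(j)})$: run the procedure, and abort it if it requests a window meeting $B_j$. Proposition 4(i) gives

$$P\{\mathcal R^c,\ |\hat\theta-\theta|\le\psi\lambda_{m-1}^{\tau/2}\}\le C\sum_{j=1}^m\lambda_{j-1}^{-\tau/8}\le C\lambda_{m-1}^{-\tau/8},$$

where we used $\lambda_{j-1}\ge2\lambda_j$. By Chebyshev's inequality,

$$P(\mathcal R^c)\le Ce^{-\tau\lambda_m/8}+e^{-\tau\lambda_m}\,\psi^{-2}E|\hat\theta-\theta|^2 .\tag{7}$$

We may assume $E|\hat\theta-\theta|^2\le\psi^2\lambda_m^\kappa$, since otherwise there is nothing to prove. Then $P(\mathcal R^c)\le1/160$ if $\lambda_*$ is large.

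On $\mathcal R$, each of the $m$ windows meets exactly one of the $m$ bands. Hence $\Lambda\subset[1,2K_m']$, and (4) gives $I(\Lambda)\le J:=C\psi^{-2}\lambda_m^{-\kappa}$. Proposition 3 with $T=\pi$ yields

$$J\,E|\hat\theta-\theta|^2\ge\frac12-\frac{4\pi^2}{160}>\frac14 .\qquad∎$$

### 4.3 Proof of Theorem 2

Let $\delta_j=\psi(H\lambda_j)^{\kappa/2}$. By (3), $\mathcal E_{N_j}\asymp H\lambda_j$ and $N_j^2\mathcal E_{N_j}\asymp\delta_j^{-2}$. Lemma 2(i) gives

$$D_{\Lambda_m}^2(t)\ge c_1\max_{j\le m}\min\{H\lambda_j,\ t^2/\delta_j^2\},$$

with $c_1=c_1(\beta,\underline\sigma,\bar\sigma)$. Take $H\ge1$ such that $c_1H\ge64\max(1,\kappa)$. Take $z_0\ge2$ such that $c_1z\ge64\ln z$ for all $z\ge z_0$. We claim that

$$D^2_{\Lambda_m}(t)\ge64\ln z\qquad\text{whenever } z:=|t|/\delta_m\ge z_0 .\tag{8}$$

Since $\ln z\le\lambda_1$, there is a largest $j\le m$ with $c_1H\lambda_j\ge64\ln z$. It is enough to check that $t^2/\delta_j^2\ge z$ for this $j$. This is clear if $j=m$. If $j<m$, then

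$$64\ln z>c_1H\lambda_{j+1}\ge64\kappa\ln\lambda_j,$$

and so $t^2/\delta_j^2=z^2(\lambda_m/\lambda_j)^\kappa\ge z$. This proves (8).

By (4), $I(\Lambda_m)\le C\delta_m^{-2}$. Proposition 1(i) and (8) give

$$P_{\theta,0}\{z\delta_m\le|\hat\theta_{\Lambda_m}-\theta|\le2z\delta_m\}\le Cz^{-7},\qquad z\ge z_0 .$$

Summing over $z=2^iz_0$, $i\ge0$, we obtain

$$E_{\theta,0}|\hat\theta_{\Lambda_m}-\theta|^4\le C\delta_m^4 .\tag{9}$$

The theorem follows from (9) and Proposition 2. ∎

### 4.4 Proof of Theorem 3

Put $\ell=\lambda_1$ if $m=1$, and $\ell=\kappa\lambda_m/2$ if $m\ge2$. We must show that $R_m^2\sim\mathcal C^2\psi^2(12\ell)^\kappa$. Fix $\eta\in(0,1)$.

**Step 1: the upper bound.** Take $\Lambda=\Lambda_{m-1}\cup\Gamma_N$, where $\Lambda_0=\emptyset$ and $\mathcal E_N\sim(12+\eta)\ell$. Then $\psi N\asymp\ell^{-1/\gamma}$, the window $\Gamma_N$ is disjoint from $\Lambda_{m-1}$, and $I(\Lambda)\le C\psi^{-2}$. With the convention $\delta_0=1$ we have $\delta_{m-1}=\psi e^{\ell+o(\ell)}$. Split the squared risk according to the error $t=\hat\theta_\Lambda-\theta$.

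The range $|t|\le\ell^{-1/4}/N$ contributes at most $(1+o(1))/I_N$, by Proposition 1(ii).

In the range $\ell^{-1/4}/N\le|t|\le\ell/N$, Lemma 2(i) gives $D_\Lambda^2\ge c\sqrt\ell$. By Proposition 1(i), the contribution is at most $\psi^2\ell^Ce^{-c\sqrt\ell}=o(\psi^2)$.

In the range $|t|\ge\ell/N$, Lemma 2(ii) gives $D^2_{\Gamma_N}\ge2\mathcal E_N-o(\ell)$. If moreover $z=|t|/\delta_{m-1}\ge z_0$, then (8) adds $64\ln z$ to this bound for $D_\Lambda^2$. Apply Proposition 1(i) to the part $|t|\le z_0\delta_{m-1}$ and to the dyadic shells beyond it. The total contribution is at most

$$C\delta_{m-1}^2\cdot\frac{\delta_{m-1}}{\psi}\,e^{-\mathcal E_N/4+o(\ell)}=\psi^2e^{-\eta\ell/4+o(\ell)}=o(\psi^2).$$

Now use (5) and let $\eta\to0$.

**Step 2: reduction of the lower bound to one window.** Consider $m$-window estimators with

$$E|\hat\theta-\theta|^2\le C\psi^2\ell^\kappa ;\tag{10}$$

by Step 1 no others matter. Take $b=1/2$. By (7), $P(\mathcal R)\to1$.

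Set $K=2K'_{m-1}$ if $m\ge2$, and $K=0$ if $m=1$. Put $\Delta=\psi e^\ell/\ell$. By (4),

$$\Delta^2I(k\le K)\le C\ell^{-2}.\tag{11}$$

Let $X_0=(\omega,(x_k)_{k\le K})$. Let $\Gamma_N$ be the first requested window that is not contained in $[1,K]$. Its existence and its position are determined by $X_0$. On $\mathcal R$ it is the window meeting $B_m$, and all other windows lie in $[1,K]$. Any window meeting $B_m$ is disjoint from $[1,K]$. Define

$$\mathcal A_0=\{\Gamma_N\text{ exists and meets }B_m,\ \ \mathcal E_N\le(12-\eta)\ell\},\qquad \mathcal A=\mathcal A_0\cap\mathcal R .$$

On $\mathcal A_0$ we have $\psi N\asymp\ell^{-1/\gamma}$. Put $\Gamma=\Gamma_N$ on $\mathcal A_0$ and $\Gamma=\emptyset$ otherwise, and let $X_1=(X_0,x_\Gamma)$. The event $\mathcal A$, and the value of $\hat\theta$ on it, are determined by $X_1$. The next two steps prove that $P(\mathcal A)\to0$.

**Step 3: the requests cannot detect a split pulse.** We claim that

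$$Q_u(\mathcal A)=P(\mathcal A)+o(1)\qquad\text{uniformly in }|u|\le\Delta .\tag{12}$$

For $1\le j\le m$, let $\mathcal A_j$ be the part of $\mathcal A$ on which the *last* requested window meets $B_j$. These events partition $\mathcal A$. They depend only on the positions of the windows, and these are all known before the last window is read.

On $\mathcal A_j$ the first $m-1$ windows avoid $B_j$. Hence $\mathcal A_j$ is determined by $(\omega,x^{(j)})$. For $j<m$ we have $\Delta\le h_j$, and Proposition 4(ii) applies. The event $\mathcal A_m$ is determined by $X_0$, whose laws under $Q_u$ and $P$ are within $C/\ell$ by (11). This proves (12).

**Step 4: a split pulse is too costly.** Write $\theta=U+V$, with $U$ uniform on the circle and $V$ independent and uniform on $[0,\Delta]$. Condition on $U$ and abbreviate $\mu_t=\mu(U+t)$. Let $p_t$ be the density of $X_1$ given $V=t$, with respect to its law under pure noise, and let $\bar p=\Delta^{-1}\int_0^\Delta p_t\,dt$.

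Draw $V'$ from the posterior law of $V$ given $(U,X_1)$, conditionally independently of $V$. We have

$$(V-V')^2\le2|\hat\theta-U-V|^2+2|\hat\theta-U-V'|^2 .$$

On $\mathcal A$ the two terms on the right have the same expectation. Therefore

$$4E|\hat\theta-\theta|^2\ge E_U\,\frac1{\Delta^2}\int_0^\Delta\!\!\int_0^\Delta(v-v')^2\Big(\int_{\mathcal A}\frac{p_vp_{v'}}{\bar p}\Big)dv\,dv' .\tag{13}$$

Fix $v,v'$ with $|v-v'|\ge\Delta/2$. Let $q$ be the density of $X_1$ when $x=\bar\mu+\xi$, where $\bar\mu=(\mu_v+\mu_{v'})/2$. With norms and inner products taken over $[1,K]\cup\Gamma$,

$$\int_{\mathcal A}\frac{p_vp_{v'}}{\bar p}=E_q\Big[\mathbf 1_{\mathcal A}\,\frac q{\bar p}\,e^{-\|\mu_v-\mu_{v'}\|^2/4}\Big],\qquad \frac{p_t}{q}=e^{\langle\xi,\mu_t-\bar\mu\rangle-\|\mu_t-\bar\mu\|^2/2}.\tag{14}$$

We bound $\bar p/q$ on $\mathcal A_0$, outside an event of $q$-probability $o(1)$. All estimates are uniform in $U,v,v'$.

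The frequencies $k\le K$ contribute at most $\int_0^\Delta|\langle\xi,\mu_t'\rangle_{[1,K]}|\,dt$ to $\sup_t\ln(p_t/q)$. By (11) this integral has mean $O(1/\ell)$, so it is at most $1$ with probability $1-o(1)$.

For the window, write $\mathcal E=\mathcal E_N$, $Z(t)=\langle\xi,\mu_t\rangle_\Gamma$ and $r_N(t)=\sum_{k\in\Gamma_N}w_k\cos2\pi kt$. Call $t\in[0,\Delta]$ *near* if it is within $\ell/N$ of $v$ or $v'$, and *far* otherwise. Near points make up a fraction at most $e^{-\ell+o(\ell)}$ of $[0,\Delta]$. We have

$$\|\mu_t-\bar\mu\|_\Gamma^2=\tfrac32\mathcal E+\tfrac12r_N(v-v')-r_N(t-v)-r_N(t-v').$$

By Lemma 2(ii), this is at least $\mathcal E/2-o(\ell)$ for near $t$, and at least $3\mathcal E/2-o(\ell)$ for far $t$. The same lemma and (11) give $\|\mu_v-\mu_{v'}\|^2=2\mathcal E+o(\ell)$.

Given $X_0$, the noise in $\Gamma$ is standard Gaussian, and the unit vector $\mu_t/\sqrt{\mathcal E}$ on $\Gamma$ moves at speed at most $4\pi N$. Also $N\Delta=o(e^\ell)$. So, with conditional probability $1-o(1)$,

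$$\sup_{t\text{ near}}|Z(t)|\le\ell^{1/4}\sqrt{\mathcal E},\qquad \sup_{[0,\Delta]}Z\le\sqrt{2\mathcal E\ell},\qquad \frac1\Delta\int_0^\Delta e^{Z(t)/2}dt\le\ell e^{\mathcal E/8}.$$

The first two bounds follow from Lemma 1, and the third from Markov's inequality. The first also gives $\langle\xi,\bar\mu\rangle_\Gamma=o(\ell)$. For far $t$ use $e^{Z(t)}\le e^{Z(t)/2}e^{\sup Z/2}$. Integrating $p_t/q$ over near and far points separately, we get

$$\frac{\bar p}q\,e^{\|\mu_v-\mu_{v'}\|^2/4}\le e^{o(\ell)}\Big[e^{\mathcal E/4-\ell}+e^{\sqrt{\mathcal E\ell/2}-\mathcal E/8}\Big]\le e^{(2-\eta/4)\ell+o(\ell)}.$$

The last inequality holds because $\mathcal E\le(12-\eta)\ell$ and $\sqrt{\mathcal E\ell/2}-\mathcal E/8\le\ell$.

Insert this bound in (14). The average over $U$ of the $q$-probability of $\mathcal A$ is $Q_{v-v'}(\mathcal A)$. By (12), (13) and $\Delta^2=\psi^2e^{2\ell-o(\ell)}$,

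$$E|\hat\theta-\theta|^2\ge\psi^2e^{\eta\ell/4-o(\ell)}\big(P(\mathcal A)-o(1)\big).$$

Together with (10), this forces $P(\mathcal A)\to0$.

**Step 5: conclusion.** We now know that $P(\mathcal R\setminus\mathcal A)\to1$. On this event $\mathcal E_N>(12-\eta)\ell$ and $N>K_m/2\to\infty$. By (5) and (11),

$$I(\Lambda)\le I(k\le K)+I_N\le(1+o(1))\,\mathcal C^{-2}\psi^{-2}\big((12-\eta)\ell\big)^{-\kappa}.$$

Apply Proposition 3 with $J$ equal to the right side. Let $\varepsilon\to0$, then $T\to\infty$, and finally $\eta\to0$. ∎

### 4.5 Proof of Theorem 4

We simulate the unread coefficients. Fix an integer $n$, let $N=\lceil2^{-n}/\psi\rceil$, and take

$$\Lambda=\Lambda_{m_\varepsilon}\cup(N,4^nN].$$

This is a union of $m_\varepsilon+2n$ windows, which is at most $m$ for small $\varepsilon$. Let $\tilde\theta=\hat\theta_{\Lambda_{m_\varepsilon}}$. By (9), $E_{\theta,0}|\tilde\theta-\theta|^4\le C\psi^4$.

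Put $x^\circ_k=x_k$ for $k\in\Lambda$. For $k\notin\Lambda$ put $x_k^\circ=\mu_k(\tilde\theta)+\xi_k'$, where $\xi'$ is independent noise generated from the seed. By (4),

$$E_{\theta,0}\|\mu(\tilde\theta)-\mu(\theta)\|^2_{\Lambda^c}\le C\psi^2I(k\le N)+4\mathcal E(k>4^nN)\le C\big(2^{-n(2-\gamma)}+2^{-n\gamma}\big)=:\zeta_n^2 .$$

Conditioning on $x_\Lambda$ shows that, for $g=0$, the laws of $x^\circ$ and $x$ are within $\zeta_n$ in total variation.

Let $\theta^\circ$ be an unrestricted estimator whose maximal risk for $g=0$ is $(1+o(1))R^\circ$. Set $\hat\theta=\theta^\circ(x^\circ)$ if this point is within $T\psi$ of $\tilde\theta$, and $\hat\theta=\tilde\theta$ otherwise. In both cases the triangle inequality gives

$$|\hat\theta-\theta|^2\le\min\{|\theta^\circ(x^\circ)-\theta|^2,\,4T^2\psi^2\}+9|\tilde\theta-\theta|^2\,\mathbf 1\{|\tilde\theta-\theta|>T\psi/2\}.$$

Hence

$$E_{\theta,0}|\hat\theta-\theta|^2\le(1+o(1))(R^\circ)^2+\big(4T^2\zeta_n+CT^{-2}\big)\psi^2 .$$

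Use Proposition 2 and $R^\circ\ge c\psi$. Let $\varepsilon\to0$, then $n\to\infty$, and then $T\to\infty$. ∎

### 4.6 Proof of Theorem 5

Here $\psi=\varepsilon/|a|$ and $k^2w_k\sim(\sigma\psi)^{-2}/k$. Put $\nu=2/(2s+3)$, so that $1-\nu=(2s+1)/(2s+3)$. Fix $0<\eta<\min\{\nu,(1-\nu)/3\}$.

**Step 1: the lower bound.** Set $n=\psi^{-\nu+\eta}$, $K=\lambda_1/\psi$ and

$$J=(1+\eta)\frac{4\pi^2}{\sigma^2\psi^2}\min\{m\ln2,\ (1-\nu+\eta)\lambda_1\},\qquad h=\frac T{\sqrt J}\le CT\psi .$$

For $|\theta|\le h$ we use the nuisance from the proof of Theorem 6 of GJTZ,

$$g_k=a(1-e^{2\pi ik\theta})\,\mathbf 1\{k\le n\}.$$

It belongs to $G_s(L)$, because $\sum|g_k|^2k^{2s}\le Ch^2n^{2s+3}\to0$. With this nuisance, the coefficients $k\le n$ do not depend on $\theta$.

By (4), replacing the coefficients $k>K$ by pure noise changes the law by at most $C/\lambda_1$. In the resulting model only the set $\Lambda\cap(n,K]$ carries information. Since $\sum_{k\in\Gamma_N}1/k\le\ln2$ and $\sum_{n<k\le K}1/k\sim(1-\nu+\eta)\lambda_1$, that information is at most $J$. This includes the case $m=\infty$.

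Map the estimator to $[-h,h]$ and apply the van Trees inequality, as in Proposition 3. The loss is then at most $4h^2$, and we obtain

$$JR_m^2\ge(1+\pi^2/T^2)^{-1}-CT^2/\lambda_1 .$$

Let $\varepsilon\to0$, then $T\to\infty$, and then $\eta\to0$.

**Step 2: the upper bound.** Take

$$N=\lceil\psi^{-\nu-\eta}\rceil,\qquad m'=\min\Big\{m,\Big\lfloor\frac{(1-\nu-2\eta)\lambda_1}{\ln2}\Big\rfloor\Big\},\qquad \Lambda=(N,2^{m'}N].$$

This is a union of $m'$ windows, with $\max\Lambda\le2\psi^{-1+\eta}$ and $I(\Lambda)\sim4\pi^2(\sigma\psi)^{-2}m'\ln2$.

Let $t_0=\psi^{1-\eta/2}$. For $|t|\ge t_0$, Lemma 2(i) applied to $\Gamma_N$ gives $D_\Lambda^2(t)\ge c\psi^{-\eta}$. The two parts of Proposition 1 then yield

$$E_{\theta,0}|\hat\theta_\Lambda-\theta|^2\le(1+o(1))/I(\Lambda).$$

Proposition 2 applies, since $\rho\le C\psi^{\eta/\nu}$. Letting $\eta\to0$ completes the proof. ∎

## Appendix

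The first lemma is the usual consequence of Rice's formula.

**Lemma 1.** *Let $e(t)$, $t\in\mathcal I$, be a $C^1$ curve of unit vectors in a Euclidean space, with $\|e'\|\le v$. If $\xi$ is standard Gaussian, then for $h>0$*

$$P\Big\{\sup_{t\in\mathcal I}\langle\xi,e(t)\rangle\ge h\Big\}\le(1+v|\mathcal I|)\,e^{-h^2/2}.$$

**Proof:** Put $Z=\langle\xi,e\rangle$. Let $F$ be continuous, equal to $0$ below $h-\delta$, equal to $1$ above $h$, and linear in between. For any $t_0\in\mathcal I$,

$$\sup F(Z)\le F(Z(t_0))+\int_{\mathcal I}F'(Z)|Z'|\,dt .$$

Since $e\perp e'$, the variables $Z(t)$ and $Z'(t)$ are independent. Take expectations and let $\delta\to0$. ∎

**Lemma 2.** *Let $N\ge2$ and $r_N(t)=\sum_{k\in\Gamma_N}w_k\cos2\pi kt$, so that $D^2_{\Gamma_N}=2(\mathcal E_N-|r_N|)$.*

(i) *Under (A), $D_{\Gamma_N}^2(t)\ge c\,\mathcal E_N\min\{1,N^2|t|^2\}$, where $c=c(\beta,\underline\sigma,\bar\sigma)$.*

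(ii) *Under (B), $r_N(t)/\mathcal E_N\to0$ uniformly as $N|t|\to\infty$.*

**Proof:** (i) Let $d(t)=|\sum_{k\in\Gamma_N}e^{2\pi ikt}|$. Since $w_k\ge c\mathcal E_N/N$ on $\Gamma_N$,

$$\mathcal E_N\pm r_N(t)=\sum_{k\in\Gamma_N}w_k(1\pm\cos2\pi kt)\ge c\,\mathcal E_N\big(1-d(t)/N\big).$$

If $|t|\ge1/N$, then $d(t)\le1/(2|t|)\le N/2$. If $|t|\le1/N$, then

$$N^2-d^2(t)=\sum_{k,l\in\Gamma_N}\big(1-\cos2\pi(k-l)t\big)\ge8t^2\sum_{|k-l|\le N/2}(k-l)^2\ge cN^4t^2,$$

and so $1-d(t)/N\ge cN^2t^2$.

(ii) Replacing $w_k$ by $\psi^{-\gamma}\sigma^{-2}k^{-2\beta}$ changes $r_N$ by $o(\mathcal E_N)$. For these monotone weights, summation by parts bounds the sum by $C\mathcal E_N/(N|t|)$. ∎

**Proof of Corollary 1:** The decay of the Fourier coefficients gives $\|S(\cdot+u)-S\|_2^2\le C|u|^\gamma$. Let $\chi$ be bounded, compactly supported and of mean zero, and put $\chi_{l,i}=2^{l/2}\chi(2^l\cdot-i)$. Let $\mathcal I_{l,i}$ be an interval of length $C2^{-l}$ containing its support. Subtract from $S_\theta=S(\cdot-\theta)$ its mean over $\mathcal I_{l,i}$, and apply the Cauchy–Schwarz inequality:

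$$\sum_{i=0}^{2^l-1}\Big(\int S_\theta\chi_{l,i}\Big)^2\le C2^l\sum_{i=0}^{2^l-1}\iint_{\mathcal I_{l,i}^2}|S_\theta(t)-S_\theta(t')|^2\,dt\,dt'\le C2^{-l\gamma}.$$

Take for $\chi$ the wavelet and then its derivative. If $\mu^{(l)}(\theta)$ is the mean vector of the empirical coefficients of level $l$, divided by $\varepsilon$, we get

$$\sup_\theta\|\mu^{(l)}(\theta)\|^2\le C(\psi2^l)^{-\gamma},\qquad \sup_\theta\|\partial_\theta\mu^{(l)}(\theta)\|^2\le C\psi^{-2}(\psi2^l)^{2-\gamma}.$$

Assign the frequency $2^l$ to level $l$, and define $\mathcal E$ and $I$ by summing these suprema over levels. Then (4) holds, and a level lies in at most one band. Proposition 3, Proposition 4(i) and Section 4.2 use only these two facts and the independence of the Gaussian noise coordinates. Their proofs therefore apply unchanged. ∎
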